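# Sparse Series M-Estimation with Missing Outcomes: Minimax Rates When Positivity Fails Along One Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabortty, Lu, Cai and Li (2019) estimate an $s$-sparse, model-free parameter $\theta_0\in\mathbb R^d$ from outcomes missing at random, assuming that the propensity score $\pi$ is bounded away from zero. We study how far this assumption can be relaxed when outcomes are bounded, overlap deteriorates along a scalar covariate $Z$, and every feature is interacted with a cosine basis of degree $K$ in $Z$. The regression function need be neither smooth nor correctly specified. Our main device is a complex-valued window that suppresses large inverse propensity weights without changing the target.

For the squared loss, a uniform orthonormal design and known $\pi$, the results are as follows.

1. Let $\pi\ge Z^{1/\gamma}/4$ with $\gamma<1$. If $K\ge Cs$, $d\ge s^2$ and $s^{1+1/\gamma}\log d\le cn$, the minimax $L_2$ rate is $\sqrt{s^{1/\gamma}(\log d)/n}$. Without sparsity it is at best $n^{-\gamma/(1+\gamma)}$.
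2. For fixed $s$, Lipschitz $\pi(Z)$, $K\ge\sqrt n$ and polynomial $d$, the complete-data rate holds whenever $E\log(1/\pi)<\infty$. No smaller power of the logarithm suffices.
3. Let $\pi\ge1/4$ on a finite union of intervals of probability $\omega$, and $\pi=0$ elsewhere. If $K\ge\log^4n$ and $\log d=n^{o(1)}$, the minimax rate is $n^{-\omega/2+o(1)}$ for $s=o(\log n)$, and consistency is impossible for $s\ge C\log n$.

In the first and third settings we also determine the cost of small errors in the nuisance functions.

## 1. Introduction

Observational studies with many covariates often record the outcome for only some subjects. Two difficulties then arise: (a) the working regression model cannot be trusted, so the parameter must be defined as a population projection, and (b) some kinds of subjects rarely or never have their outcome recorded.

Under (b) alone, a correct model can extrapolate to the poorly observed subjects. Under (a) alone, Chakrabortty, Lu, Cai and Li (2019), henceforth CLCL, show that a debiased and doubly robust (DDR) Lasso estimates a sparse projection at the complete-data rate $\sqrt{s(\log d)/n}$. Together the two difficulties appear to rule out such rates, because the projection depends on the whole population and there is no model to extrapolate with.

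We show that, for series dictionaries, the sparsity already assumed by CLCL can do the extrapolation, and we find the limits of this effect.

### 1.1. Setup, observed data and standing assumptions

We observe $n$ i.i.d. copies of $(T,TY,X)$, where $T\in\{0,1\}$ indicates that $Y$ is recorded. Let $\pi(X)=P(T=1\mid X)$ and $m(X)=E(Y\mid X)$. Let $Z\in[0,1]$ be a coordinate of $X$, with density at most $\bar f$.

**Assumption 1.1 (Sampling and nuisance estimates).**

(a) $T\perp Y\mid X$ and $|Y|\le1$.

(b) We are given fixed functions $\hat\pi\in[0,1]$ and $\hat m\in[-1,1]$, such as fits from an independent sample, with $\|\hat\pi-\pi\|_\infty\le v_\pi$ and $\|\hat m-m\|_\infty\le v_m\le1$.

A known propensity with no outcome model corresponds to $v_\pi=0$, $\hat m=0$ and $v_m=1$. We use uniform bounds where CLCL use tail bounds. We do not impose their positivity condition $\pi\ge\delta_\pi>0$.

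### 1.2. Sparse series M-estimation

Since $\pi$ denotes the propensity, we write $\varpi=3.14\ldots$. Given features $\Phi(X)\in[-1,1]^p$, define

$$\Psi_{(l,k)}(X)=\Phi_l(X)\,a_k\cos(k\varpi Z),\qquad 1\le l\le p,\quad 0\le k\le K,$$

where $a_0=1$ and $a_k=\sqrt2$ for $k\ge1$. The dimension is $d=p(K+1)\ge2$. This is a varying-coefficient dictionary. For $\Phi\equiv1$ it is the Chebyshev polynomial basis in $\cos\varpi Z$.

Consider a convex loss with gradient $\Psi\{g(\Psi'\theta)-Y\}$, where $g$ is nondecreasing and 1-Lipschitz. The squared and logistic losses are examples. The target solves

$$E[\Psi\{Y-g(\Psi'\theta_0)\}]=0.\tag{1.1}$$

**Assumption 1.2 (Sparse target).** $\theta_0$ has at most $s$ nonzero entries, and $|g(\Psi'\theta_0)|\le1$.

The residual $m-g(\Psi'\theta_0)$ may be discontinuous and of constant order.

Our sharp rates concern the **canonical design**. Here the loss is squared, $X=(Z,U,W)$ has independent components, $Z$ and $U$ are uniform on $[0,1]$, $W$ is uniform on $\{\pm1\}^{p-1}$, and $\Phi=(1,W)$. Thus $E\Psi\Psi'=I$, and $U$ is a confounder outside the dictionary.

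### 1.3. Related literature and summary of contributions

This work connects two lines of research. The first treats high dimensional targets with incomplete outcomes. Besides CLCL, it includes Semenova and Chernozhukov (2021), Zhou et al. (2024), and the lower bounds of Kramer, Kennedy and Opper (2026) for many treatments. With complete data and a correct linear model, van de Geer (2019) showed that sparsity can reduce the variance of the debiased Lasso.

The second line concerns weak overlap. When $E(1/\pi)=\infty$, root-$n$ estimation generally fails (Khan and Tamer, 2010). Thresholded estimators give valid inference at slower rates (Ma and Wang, 2020; Dorn, 2025), while fixed trimming changes the target (Crump et al., 2009). Faster rates are available when the regression function itself is restricted. The closest such result is that of Mou, Ding, Wainwright and Bartlett (2023), who bound the risk for a linear functional from below by a modulus of continuity and attain the bound over RKHS balls. See also arXiv:2612.45279 on extrapolating treatment effects. Our classes are nonconvex and impose no smoothness, so these upper bounds do not apply. We know of no earlier result in which sparsity of a model-free projection replaces overlap.

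**Main contributions.** Theorem 3.1 is a finite sample bound, for general designs and links, under a logarithmic overlap condition. For the canonical design, Theorems 3.2–3.4 give the three results in the abstract. Proposition 3.1 shows that no choice of clipping and penalty lets the DDR estimator match them in $L_1$ error under polynomial overlap. Theorem 4.1 gives confidence intervals of length $n^{-1/2+o(1)}$ in that setting, when $s\log d=n^{o(1)}$, $K$ grows polynomially and the nuisance errors are small enough.

**Sources of the techniques.** Outer functions have long been used as analytic cut-offs (Garnett, 1981), notably in the Carleman–Goluzin–Krylov recovery formula (Aizenberg, 1993). The condition $\int\log\pi>-\infty$ is Szegő's (1975). Inequality (C.2) is a form of the Donoho–Stark (1989) uncertainty principle, and the differencing in Appendix G is a form of Turán's lemma (Nazarov, 1993). The treatment of nuisance errors in the lower bounds follows Robins et al. (2009), Balakrishnan, Kennedy and Wasserman (2023), and Jin and Syrgkanis (2024).

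**Organization.** Section 2 constructs the estimator. Section 3 gives the rates, Section 4 treats inference, and Section 5 concludes. Proofs are in Appendices A–H.

## 2. Estimation Strategy: Windowed Doubly Robust Estimating Equations

**Notation.** $P_n$ is the sample average and $\int$ means $\int_0^1dz$. Real functions on $[0,1]$ are extended evenly with period 2. A cosine polynomial of degree at most $N$ is a real combination of $\cos(k\varpi z)$, $0\le k\le N$. Constants $c,C$ may change between occurrences.

### 2.1. A logarithmic overlap condition

**Assumption 2.1 (Logarithmic overlap).** We are given $\tau\in(0,1]$, $v\in[v_\pi,\tau]$ and a cosine polynomial $q\not\equiv0$ of degree at most $K/2$, with $0\le q\le1$, such that

$$\pi(X)\ge\tau q(Z)-v.$$

Write $\Lambda=\int\log(1/q)$.

Positivity is the case $q\equiv1$, where $\Lambda=0$. We will need only $\Lambda\le c/s$, which allows $q$ to vanish. Let $F_N(z)=|N^{-1}\sum_{j=0}^{N-1}e^{ij\varpi z}|^2$.

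**Lemma 2.1 (Choices of $q$).**

(a) Let $\gamma\in(0,1)$, $M=\lceil1/\gamma\rceil$ and $N\ge2$. Then $q=(1-F_N)^M$ has degree less than $MN$, satisfies $q\le(Nz)^{1/\gamma}$, and has $\Lambda\le5M/N$.

(b) Let $\rho\ge0$ be $L_\rho$-Lipschitz, $\tau\in(0,1]$ and $K\ge1$. Some cosine polynomial $0\le q\le1$ of degree at most $K/2$ satisfies $\tau q\le\rho+CL_\rho/K$ and $\Lambda\le\int\log^+(\tau/\rho)$.

### 2.2. A window that preserves the target

Multiplying (1.1) by $q(Z)$ would cancel the large inverse propensities. It would also change the target, because $q(z)\cos(K\varpi z)$ lies outside the dictionary unless $q$ is constant. The remedy is to give $q$ a complex phase, chosen so that multiplication moves frequencies in one direction only.

**Lemma 2.2 (The window).** For $q$ as in Assumption 2.1, there is $G(z)=\sum_{j=0}^KG_je^{ij\varpi z}$, with real coefficients, such that

$$|G|=q,\qquad G_0=e^{-\Lambda},\qquad \int|G-1|^2\le2\Lambda,\qquad \max_{j\ge1}|G_j|\le2\Lambda.$$

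Define the instruments

$$H_{(l,k)}=\Phi_l\,a_k\,\mathrm{Re}\{e^{-ik\varpi Z}G(Z)\}=\Phi_l\,a_k\sum_{j=0}^KG_j\cos\{(j-k)\varpi Z\}.\tag{2.1}$$

Since $|j-k|\le K$, each instrument lies in the span of $\Psi$. Hence, whatever the design and the regression function,

$$E[H\{Y-g(\Psi'\theta_0)\}]=0,\qquad \|H\|_\infty\le\sqrt2\,q(Z),\qquad\|H-\Psi\|_\infty\le\sqrt2\,|G(Z)-1|.\tag{2.2}$$

The instruments are therefore valid, small where overlap is poor, and close to $\Psi$ on average.

### 2.3. The windowed DDR estimator

Put

$$\hat w=\hat\pi\vee\tau q(Z),\qquad \tilde Y=\hat m+\frac{T(Y-\hat m)}{\hat w},\qquad\Gamma_n(\theta)=P_n[H\{\tilde Y-g(\Psi'\theta)\}].$$

Here $\hat w>0$ almost surely, since $q$ has finitely many zeros. For a known closed set $\Theta\ni\theta_0$, by default $\mathbb R^d$, define

$$\hat\theta\in\arg\min\{\|\theta\|_1:\ \theta\in\Theta,\ \|\Gamma_n(\theta)\|_\infty\le\lambda\},\tag{2.3}$$

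with $\hat\theta=0$ if the program is infeasible. This is a Dantzig selector with instruments (Candès and Tao, 2007; Gautier and Tsybakov, 2011). For the squared loss and $\Theta=\mathbb R^d$ it is a linear program.

## 3. The Main Results: Deviation Bounds and Minimax Rates

### 3.1. A bound for general designs

Let $S$ be the support of $\theta_0$, and put

$$Q(\Delta)=P_n[\Psi'\Delta\,\{g(\Psi'\theta_0+\Psi'\Delta)-g(\Psi'\theta_0)\}].$$

Let $\mathcal E_\kappa$ be the event that $Q(\Delta)\ge\kappa\|\Delta\|_2^2$ whenever $\theta_0+\Delta\in\Theta$ and $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$. This event involves only the covariates. By convexity, it is implied by the restricted strong convexity assumption of CLCL.

**Theorem 3.1 (Deviation bound).** Suppose Assumptions 1.1, 1.2 and 2.1 hold with $\Lambda\le\kappa/(128\bar fs)$. Let $V\ge E\{1/(\pi\vee\tau)\}$ and

$$\lambda=C_0\Big\{\sqrt{\frac{V\log d}{n}}+\frac{\log d}{n\tau}+Vvv_m\Big\},$$

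where $C_0$ is a large enough absolute constant. With probability at least $P(\mathcal E_\kappa)-2d^{-2}-e^{-n\kappa/(768s)}$,

$$\|\hat\theta-\theta_0\|_2\le8\sqrt s\,\lambda/\kappa,\qquad\|\hat\theta-\theta_0\|_1\le16s\lambda/\kappa.$$

**Remark 3.1.** The bound behaves as if the propensity were $\pi\vee\tau$. Ordinary clipping at $\tau$ gives the same variance, but it can leave a bias of order $v_mP(\pi<\tau/2)$, which forces $\tau$ to shrink with $n$. The window removes that bias, and $\tau$ need only shrink with $s$.

### 3.2. Polynomially vanishing propensity scores

From now on we use the canonical design and Assumptions 1.1–1.2. The minimax error over a class $\mathcal P$ is

$$R(\mathcal P)=\inf\Big\{r:\ \text{some estimator has }\inf_{P\in\mathcal P}P(\|\hat\theta-\theta_0\|_2\le r)\ge3/4\Big\}.$$

Let $R_\gamma$ be the supremum, over $(\hat\pi,\hat m)$, of this error for the laws with $\pi(X)\ge Z^{1/\gamma}/4$. For $\gamma<1$ this class allows $E(1/\pi)=\infty$.

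**Theorem 3.2 (Minimax rate under weak overlap).** Fix $\gamma\in(0,1)$. There are $c,C>0$ such that, if

$$K\ge Cs,\qquad d\ge s^2,\qquad s^{1+1/\gamma}\log d\le c\,nv_m^2,\qquad v_\pi\le c\,s^{-1/\gamma},$$

then

$$R_\gamma\asymp\sqrt{\frac{s^{1/\gamma}\log d}{n}}+s^{1/\gamma-1/2}\,v_\pi v_m.$$

All constants depend only on $\gamma$. The linear program (2.3) attains the rate.

Weak overlap thus changes the exponent of $s$ and leaves that of $n$ intact. The first term is already necessary for correctly specified models, so with known $\pi$ misspecification costs only a constant factor.

For comparison, let $R_\pi$ be the minimax error for a single known propensity $\pi(Z)$, with $\hat m=0$ and $v_m=1$.

**Proposition 3.1 (Sparsity and the window are both needed).**

(a) If $s>K$, $z_*\in(0,1]$ and $n\int_0^{z_*}\pi\le1$, then $R_\pi\ge z_*/6$. For $\pi=Z^{1/\gamma}/2$ this gives $R_\pi\ge n^{-\gamma/(1+\gamma)}/6$.

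(b) Let $\gamma<1$, $\hat\pi=\pi=Z^{1/\gamma}/2$, $Y\equiv1$ and $\hat m\equiv1-v_m$, so that $s=1$. Let $\hat\theta_{\lambda,t}$ be the DDR Lasso of CLCL with penalty $\lambda$ and clipped propensity $\pi\vee t$. There is $c=c(\gamma)>0$ such that, for all large $n$, with probability at least $c$,

$$\inf_{\lambda,t\ge0}\|\hat\theta_{\lambda,t}-\theta_0\|_1\ge c\,v_m\,n^{-\gamma/(1+\gamma)}.$$

**Remark 3.2.** Part (a) shows that the condition $K\ge Cs$ is necessary up to its constant. It also covers plain linear regression, where $K=0$. In the example of part (b), the windowed estimator has $L_1$ error $O(\sqrt{(\log d)/n})$ once $K\ge C$ and $\log d\le cn$.

### 3.3. The boundary of the complete-data rate

**Theorem 3.3 (A logarithmic moment).**

(a) Fix $s$ and a Lipschitz $\pi(z)$ with $\int\log(1/\pi)<\infty$. If $K\ge\sqrt n$ and $\log d=o(n)$, then $R_\pi=O(\sqrt{(\log d)/n})$.

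(b) For every measurable $\pi(z)$ and all $n,s,K\ge1$,

$$R_\pi\ge\frac1{6\sqrt n}\exp\Big\{\frac12\int\log\frac1{\pi\vee n^{-1}}\Big\}.$$

In particular, $\sqrt nR_\pi\to\infty$ if $\int\log(1/\pi)=\infty$.

**Remark 3.3.** Take $\pi(z)=\exp(-z^{-b})$, with $K\ge\sqrt n$ and $d$ polynomial in $n$. Without sparsity, Proposition 3.1(a) allows at best the rate $(\log n)^{-1/b}$. With fixed $s$ and $b<1$, the error is $O(\sqrt{(\log n)/n})$.

For $b>1$, the factor multiplying $n^{-1/2}/6$ in part (b) is at least $\exp\{(\log n)^{1-1/b}/2\}$, which exceeds every power of $\log n$. Choosing $1<b<1/a$ shows that $E\log^a(1/\pi)<\infty$ is insufficient for every $a<1$.

### 3.4. Complete failure of positivity

Fix a finite union of intervals $O\subset[0,1]$ of total length $\omega\in(0,1)$. Consider the laws with $\pi\ge1/4$ on $\{Z\in O\}$ and $\pi=0$ elsewhere. Here we require $|\hat m-m|\le v_m$ only on $\{Z\in O\}$, since no outcomes are seen elsewhere. Let $R_O$ be the supremum of the minimax error over $(\hat\pi,\hat m)$.

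**Theorem 3.4 (Minimax exponent without overlap).** Let $v_\pi\le1/8$ and $v_m\ge n^{-1/2}$, and suppose $\epsilon:=n^{-1/2}+v_\pi v_m\to0$. Put $L_n=\log(1/\epsilon)$, and assume $K\ge L_n^4$ and $\log d=\epsilon^{-o(1)}$.

(a) If $s=o(L_n)$, then

$$R_O=(n^{-1/2}+v_\pi v_m)^{\omega+o(1)}.$$

(b) There are $c,C>0$, depending only on $O$, such that $s\ge CL_n$ implies $R_O\ge c$ for all large $n$.

The usual doubly robust rate is thus raised to the power $P\{\pi(X)>0\}$. The exponent does not depend on where the unobserved region lies.

## 4. High Dimensional Inference via the Windowed Estimator

Return to the laws with $\pi\ge Z^{1/\gamma}/4$, where $\gamma<1$. Let $\hat\theta$ be the estimator (2.3), tuned as in Appendix D. Build a second window from Lemma 2.1(a), with

$$N^*=\lceil s^{1/\gamma}\log d\rceil,\qquad\tau^*=(N^*)^{-1/\gamma}/4,$$

and mark the resulting quantities with a star. Define

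$$\tilde\theta=\hat\theta+\Gamma_n^*(\hat\theta),\qquad\hat\sigma_j^2=P_n[\{H_j^*(\tilde Y^*-\Psi'\hat\theta)\}^2].$$

**Theorem 4.1 (Coordinatewise asymptotic normality).** Suppose $s\log d=n^{o(1)}$ and, for a fixed $c_0>0$,

$$K\ge n^{c_0},\qquad v_\pi\le n^{-c_0},\qquad v_\pi v_m\le n^{-1/2-c_0},\qquad\mathrm{Var}(Y\mid X)\ge c_0.$$

Then, along any sequence of such laws and coordinates $j$,

$$\sqrt n\,(\tilde\theta_j-\theta_{0j})/\hat\sigma_j\to_dN(0,1),$$

and $\hat\sigma_j=n^{o(1)}$ with probability tending to one.

When $\pi\asymp Z^{1/\gamma}$, the influence function of the desparsified DDR estimator of CLCL has infinite variance in every coordinate.

## 5. Discussion

A sparse model-free parameter satisfies many more moment equations than it has unknowns. For the series dictionaries studied here, these equations can be combined so as to avoid the region of poor overlap, and this changes the rate of convergence.

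The results have limits. Overlap must deteriorate along one covariate that is interacted with every feature. The tuning uses $s$ and the nuisance error bounds, and (2.3) need not be convex for nonlinear links. The sharp rates are proved only for the canonical design. We leave open the case of multivariate $Z$, and the exponent in Theorem 3.4 when $s$ is a small multiple of $L_n$.

## Appendix A. Technical Tools

We use two classical theorems.

**Fejér–Riesz theorem** (Szegő, 1975, Theorem 1.2.2). A nonzero, nonnegative trigonometric polynomial of degree at most $K$ equals $|P|^2$ on the unit circle for a unique polynomial $P$ of degree at most $K$ with $P(0)>0$ and no zeros in the open disc. By Jensen's formula, $\log P(0)$ is the mean of $\log|P|$ over the circle.

**Outer functions** (Rudin, 1987, Theorem 17.16). If $\log u$ is bounded and measurable on the circle, its outer function $F$ is bounded and analytic in the disc, has $|F|=u$ almost everywhere on the circle, and has $F(0)=\exp(\text{mean of }\log u)$. If $u$ is even, the Taylor coefficients of $F$ are real.

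**Lemma A.1 (Kernels).**

(a) On $[0,1]$, $1-(Nz)^2\le F_N\le\min\{1,(Nz)^{-2}\}$. If $N\ge2$ and $Nz\le1$, then $1-F_N\ge(Nz)^2/4$.

(b) The probability density $J_N(t)\propto\cos^{2N}(\varpi t/2)$ on $[-1,1]$ is a cosine polynomial of degree $N$. Its mass outside $[-\eta,\eta]$ is at most $(2N+1)e^{-2N\eta^2}$.

(c) Let a cosine polynomial $J$ of degree at most $N$ be a probability density on $[-1,1]$, and let $0\le u\le1$. Then $J*u$ is a cosine polynomial of degree at most $N$, takes values in $[0,1]$, and has $\int\log(J*u)\ge\int\log u$.

*Proof.* For (a), write $1-F_N=N^{-2}\sum_{j,k}[1-\cos\{(j-k)\varpi z\}]$ and note that $\sum_{j,k}(j-k)^2=N^2(N^2-1)/6$. Now use $1-\cos x\le x^2/2$, and $1-\cos x\ge2x^2/\varpi^2$ for $|x|\le\varpi$. Also, $F_N\le\{N\sin(\varpi z/2)\}^{-2}\le(Nz)^{-2}$.

For (b), the normalizing integral is $2\binom{2N}N4^{-N}\ge2/(2N+1)$, and $\cos x\le e^{-x^2/2}$ on $[0,\varpi/2]$. Part (c) follows from $\log(J*u)\ge J*\log u$. ∎

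In the canonical design, instruments (2.1) built from any real coefficients satisfy

$$E[H_{(l,k)}\Psi_{(l',k')}]=1\{l=l'\}\,a_ka_{k'}\,(G_{k+k'}+G_{k-k'})/2,\tag{A.1}$$

where $G_j=0$ for $j\notin[0,K]$.

For the lower bounds, let $P_{\pi,m}$ be the law of the observed sample when $Y\in\{\pm1\}$ has conditional mean $m$. Write $\theta(m)=E[\Psi m]$. Bounding each Bernoulli divergence by its $\chi^2$ divergence gives

$$\mathrm{KL}(P_{\pi,m}\,\|\,P_{\pi,0})\le nE[\pi m^2].\tag{A.2}$$

**Lemma A.2 (Two testing bounds).** Let $f(z)\in[-1,1]$. In either of the following cases, $R(\mathcal P)\ge\|\theta(f)\|_2/2$.

(a) $\mathcal P$ contains $P_{\pi,0}$ and $P_{\pi,f}$, and $nE[\pi f^2]\le1/4$.

(b) Let $\pi_0(z)\in[0,1/2]$, $v_\pi>0$ and $\alpha=\min(v_\pi,\pi_0/2)$. For $\xi:[0,1]\to\{\pm1\}$ with $\int\xi=0$, put

$$\pi_\xi=\pi_0+\xi(U)\alpha,\qquad m_\xi=f\,\{1-\xi(U)\pi_0/\alpha\},$$

with $0/0=0$. Suppose $|m_\xi|\le1$, and that $\mathcal P$ contains $P_{\pi_0,0}$ and every $P_{\pi_\xi,m_\xi}$.

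In case (b), $|\pi_\xi-\pi_0|\le v_\pi$, $\pi_\xi\ge\pi_0/2$ and $|m_\xi|\le|f|(3+\pi_0/v_\pi)$.

*Proof.* An estimator with error below $\|\theta(f)\|_2/2$ with probability $3/4$ would force total variation at least $1/2$ between the null and any mixture of alternatives with target $\theta(f)$. In case (a), (A.2) and Pinsker's inequality exclude this.

In case (b), $\theta(m_\xi)=\theta(f)$ because $\Psi$ does not involve $U$. Also,

$$\pi_\xi m_\xi=\xi(U)f\,(\alpha^2-\pi_0^2)/\alpha.$$

The conditional law of $(T,TY)$ given $X$ is therefore affine in $\xi(U)$, and its constant term is the null law.

Divide $[0,1]$ into $2n^2$ equal cells. In each cell independently, give $\xi$ a random sign on the left half and the opposite sign on the right half. If the $U_i$ occupy distinct cells, the $\xi(U_i)$ are independent fair signs, so the mixture agrees with the null conditionally on the covariates. A collision has probability at most $1/4$, which bounds the total variation. ∎

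**Lemma A.3 (A function with a 1-sparse projection).** Let $K\ge1$ and $0<\inf u\le u\le1$. There is $f(z)$ with $|f|\le u$ whose projection is

$$\Psi'\theta(f)=e^{\int\log u}\cos(K\varpi Z).$$

In particular, $\|\theta(f)\|_2=e^{\int\log u}/\sqrt2$.

*Proof.* Let $\sum_{j\ge0}b_j\zeta^j$ be the outer function of $u$. Take

$$f(z)=\mathrm{Re}\Big\{e^{iK\varpi z}\sum_{j\ge0}b_je^{ij\varpi z}\Big\}=\sum_{j\ge0}b_j\cos\{(K+j)\varpi z\},$$

modified on a null set. Only the term $j=0$ survives projection. ∎

## Appendix B. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* For (a), Lemma A.1(a) gives $q\le\min\{1,(Nz)^{2M}\}\le(Nz)^{1/\gamma}$ and

$$\Lambda\le\frac MN\Big\{\int_0^1\log\frac4{x^2}\,dx-\int_1^\infty\log(1-x^{-2})\,dx\Big\}=\frac MN(2+4\log2)\le\frac{5M}N.$$

For (b), let $J$ be a Jackson kernel, that is, a density as in Lemma A.1(c) of degree at most $K/2$ with first absolute moment at most $C/K$ (DeVore and Lorentz, 1993, Chapter 7). Take $q=J*\min(1,\rho/\tau)$. The Lipschitz property gives $\tau q\le\rho+CL_\rho/K$, and Lemma A.1(c) bounds $\Lambda$. ∎

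*Lemma 2.2.* Apply the Fejér–Riesz theorem to $q^2$ and put $G(z)=P(e^{i\varpi z})$. Since $q$ is even, uniqueness makes the coefficients real. Then $|G|=q$, $G_0=e^{-\Lambda}$ and

$$\int|G-1|^2=\int q^2-2G_0+1\le2(1-G_0)\le2\Lambda.$$

For $j\ge1$ we have $G_j=-2\int(1-\mathrm{Re}\,G)\cos(j\varpi z)$. Since $1-\mathrm{Re}\,G\ge0$, it follows that $|G_j|\le2(1-G_0)\le2\Lambda$. ∎

## Appendix C. Proof of Theorem 3.1

**Controlling $\Gamma_n(\theta_0)$.** Both $\hat\pi$ and $\tau q$ are at most $\pi+v$, and $\hat\pi\ge\pi-v$. Hence $|\hat w-\pi|\le v$. Since $v\le\tau$,

$$\frac q{\hat w}\le\frac1{\hat w\vee\tau}\le\frac2{\pi\vee\tau}.$$

Let $\chi_j=H_j\{\tilde Y-g(\Psi'\theta_0)\}$. By (2.2) and Assumption 1.1(a),

$$E\chi_j=E\Big[H_j(\hat m-m)\frac{\hat w-\pi}{\hat w}\Big],\qquad|\chi_j|\le\sqrt2\Big(2+\frac{4T}{\pi\vee\tau}\Big).$$

Since $V\ge1$, we obtain

$$|E\chi_j|\le3Vvv_m,\qquad|\chi_j|\le9/\tau,\qquad E\chi_j^2\le80V.\tag{C.1}$$

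Bernstein's inequality and a union bound give $\|\Gamma_n(\theta_0)\|_\infty\le\lambda$ with probability at least $1-2d^{-2}$.

**Controlling the window.** The variables $|G(Z_i)-1|^2/4$ lie in $[0,1]$ and have mean at most $\bar f\Lambda/2\le\kappa/(256s)$. By Chernoff's bound, $P_n|G-1|^2\le\kappa/(32s)$ with probability at least $1-e^{-n\kappa/(768s)}$.

**The final bound.** Work on these two events and on $\mathcal E_\kappa$, and put $\Delta=\hat\theta-\theta_0$. Since $\theta_0$ is feasible, $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$, so $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. By (2.2),

$$P_n\{(H-\Psi)'\Delta\}^2\le2\|\Delta\|_1^2\,P_n|G-1|^2\le\kappa\|\Delta\|_2^2/4\le Q(\Delta)/4.\tag{C.2}$$

Let $D=g(\Psi'\hat\theta)-g(\Psi'\theta_0)$. Since $g$ is nondecreasing and 1-Lipschitz, $P_nD^2\le Q(\Delta)$. The Cauchy–Schwarz inequality and (C.2) give $P_n[(H'\Delta)D]\ge Q(\Delta)/2$. Therefore

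$$\frac\kappa2\|\Delta\|_2^2\le P_n[(H'\Delta)D]=\Delta'\{\Gamma_n(\theta_0)-\Gamma_n(\hat\theta)\}\le2\lambda\|\Delta\|_1\le4\lambda\sqrt s\|\Delta\|_2.$$

Both claims follow. ∎

## Appendix D. Proof of Theorem 3.2

**Upper bound.** Take $\kappa=1/2$ and $\bar f=1$. The event $\mathcal E_{1/2}$ holds when every entry of $P_n\Psi\Psi'-I$ is at most $1/(8s)$ in absolute value. By Hoeffding's inequality,

$$P(\mathcal E_{1/2})\ge1-2d^2e^{-n/(512s^2)}.\tag{D.1}$$

Use Lemma 2.1(a) with

$$N=1280Ms,\qquad\tau=N^{-1/\gamma}/4,\qquad v=v_\pi,\qquad V=\frac{4N^{1/\gamma-1}}{1-\gamma}.$$

Then $\tau q\le\pi$ and $\Lambda\le1/(256s)$. Also, $E\{1/(\pi\vee\tau)\}\le4\int(z\vee N^{-1})^{-1/\gamma}\le V$.

For $C$ large and $c$ small, $q$ has degree at most $K/2$, $v\le\tau$, and the probability in Theorem 3.1 is at least $3/4$. The error is at most a constant times

$$\sqrt{\frac{s^{1/\gamma}\log d}n}\Big(1+\sqrt{\frac{s^{1+1/\gamma}\log d}n}\Big)+s^{1/\gamma-1/2}v_\pi v_m,$$

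which is the claimed rate.

**A localized polynomial.** For the lower bounds, take $\hat m=0$ and $\hat\pi=\pi_0=z^{1/\gamma}/2$. Now let $N=\lceil s/(2M)\rceil$, so that $N\asymp s$ and $N\le s$. The polynomial $B=F_N^M$ has degree less than $s/2$. By Lemma A.1(a),

$$0\le B\le1,\qquad\int B^2\ge c/s,\qquad\int\pi_0B^2\le Cs^{-1-1/\gamma},\qquad\pi_0B\le N^{-1/\gamma}.$$

**The sampling term.** Consider

$$m_{l,j}=\beta\,\Phi_l\,B(Z)\cos(js\varpi Z),\qquad1\le l\le p,\quad1\le j\le\lfloor K/s\rfloor-1.$$

These functions lie in the span of the dictionary, with disjoint supports of size at most $s$. Each has squared norm $\beta^2\int B^2/2$. Their number $\mathcal N$ is at least $d/(2s)\ge\max(16,\sqrt d/2)$, so $\log\mathcal N\gtrsim\log d$.

Set $\beta^2=c_1s^{1+1/\gamma}(\log d)/n$. For small $c_1$ we have $\beta\le v_m$, so all the laws $P_{\pi_0,m_{l,j}}$ belong to the class. By (A.2), their divergences from $P_{\pi_0,0}$ are at most $(\log\mathcal N)/4$.

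By Fano's inequality, any rule for identifying $(l,j)$ errs with average probability at least $1/2$. Hence

$$R_\gamma\gtrsim\beta/\sqrt s\asymp\sqrt{s^{1/\gamma}(\log d)/n}.$$

**The nuisance term.** Suppose $v_\pi>0$. Apply Lemma A.2(b) to $f=\beta B$, now with $\beta=v_\pi v_mN^{1/\gamma}/4$. Since $v_\pi\le N^{-1/\gamma}$,

$$|m_\xi|\le\beta(3+N^{-1/\gamma}/v_\pi)\le v_m.$$

Moreover $\pi_\xi\ge z^{1/\gamma}/4$, and the projection $f$ is $s$-sparse and bounded by 1. All the laws therefore belong to the class, and $R_\gamma\gtrsim\beta/\sqrt s\asymp s^{1/\gamma-1/2}v_\pi v_m$. ∎

## Appendix E. Proof of Proposition 3.1

(a) Take $f=\frac131\{z\le z_*\}$. Its projection has at most $K+1\le s$ terms and equals

$$\frac13\Big[z_*+\frac1\varpi\sum_{k=1}^K\frac{\sin\{k\varpi(z_*+z)\}+\sin\{k\varpi(z_*-z)\}}k\Big].$$

This is bounded by 1, by the classical inequality $|\sum_{k\le K}\sin(kx)/k|\le2$. The intercept is $z_*/3$ and $nE[\pi f^2]\le1/9$, so Lemma A.2(a) applies.

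(b) The estimator is the Lasso applied to the pseudo-outcomes $\check Y=1-v_m+v_mT/(\pi\vee t)$. If its intercept is nonpositive, its error is at least 1. Otherwise the optimality condition for the intercept gives $P_n(\check Y-\Psi'\hat\theta_{\lambda,t})\ge0$, and hence

$$\sqrt2\,\|\hat\theta_{\lambda,t}-\theta_0\|_1\ge1-P_n\check Y\ge v_m\{1-P_n(T/\pi)\}.\tag{E.1}$$

Let $z_n=C_1n^{-\gamma/(1+\gamma)}$, and let $\mathcal A$ be the event that no complete case has $Z\le z_n$. For large $n$,

$$p_n:=\int_0^{z_n}\pi\le\min\Big\{\frac{z_n}2,\frac{C_1^{1+1/\gamma}}{2n}\Big\},\qquad P(\mathcal A)=(1-p_n)^n\ge\exp(-C_1^{1+1/\gamma}).$$

Given $\mathcal A$, the variables $T_i/\pi(Z_i)$ are i.i.d. Their mean is $(1-z_n)/(1-p_n)\le1-z_n/2$, and their second moment is at most $Cz_n^{1-1/\gamma}$. By Chebyshev's inequality,

$$P\{P_n(T/\pi)>1-z_n/4\mid\mathcal A\}\le16C\,C_1^{-1-1/\gamma}\le1/2$$

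for $C_1$ large. Combining this with (E.1) proves the claim. ∎

## Appendix F. Proof of Theorem 3.3

(a) By dominated convergence, some fixed $\tau>0$ has $\int\log^+(\tau/\pi)\le1/(256s)$. Apply Lemma 2.1(b) with $\rho=\pi$. Assumption 2.1 then holds for large $n$, with $v=O(1/K)=O(n^{-1/2})$. Theorem 3.1 with $V=1/\tau$, together with (D.1), gives the bound.

(b) Take $f$ from Lemma A.3 with $u=\{n(\pi\vee n^{-1})\}^{-1/2}$. Then $nE[\pi(f/2)^2]\le1/4$. Lemma A.2(a), applied to $f/2$, gives $R_\pi\ge e^{\int\log u}/(4\sqrt2)$. ∎

## Appendix G. Proof of Theorem 3.4

Let $A=[0,1]\setminus O$, extended evenly and periodically. Constants depend only on $O$, and $n$ is large.

### G.1. Lower bounds

Suppose $|f|\le1$, $|f|\le\epsilon/8$ on $O$, and the projection of $f$ is $s$-sparse and bounded by 1. We claim that

$$R_O\ge\|\theta(f)\|_2/2.\tag{G.1}$$

Take $\hat m=0$ and $\hat\pi=\pi_0=\frac121_O$. If $n^{-1/2}\ge v_\pi v_m$, then $|f|\le n^{-1/2}/4\le v_m$ on $O$, and Lemma A.2(a) applies. Otherwise $|f|\le v_\pi v_m/4$ on $O$. Then $|m_\xi|\le v_m$ on $O$ and $m_\xi=f$ on $A$, so Lemma A.2(b) applies. This proves (G.1).

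For part (a), use Lemma A.3 with $u=\epsilon/8$ on $O$ and $u=1$ on $A$. This gives $R_O\ge c\epsilon^\omega$.

For part (b), choose an interval $[z_0-3b,z_0+3b]\subset A\cap[0,1]$. Let $f=J_N*1_{[z_0-2b,z_0+2b]}$ with $N=\lceil C_1L_n\rceil$. For $C_1$ large, Lemma A.1(b) gives $f\le\epsilon/8$ on $O$ and $f\ge1/2$ on $[z_0-b,z_0+b]$. Since $N\le K$, the function $f$ is its own projection, and it is $s$-sparse once $s>N$. By (G.1), $R_O\ge c$.

### G.2. Upper bound

**A window that is small on $A$.** Put $\eta=s/L_n$, so that $1/L_n\le\eta\to0$. Let $u=\epsilon$ within distance $2\eta$ of $A$, and $u=1$ elsewhere. Set $q=J_N*u$ with $N=\lfloor K/2\rfloor$.

Since $N\ge L_n^4/3$, we have $(2N+1)e^{-2N\eta^2}\le(2N+1)e^{-2\sqrt{N/3}}\le\epsilon$. By Lemma A.1, $q\le2\epsilon$ within distance $\eta$ of $A$, and $\Lambda\le(1-\omega+C\eta)L_n$. Lemma 2.2 uses only the degree and range of $q$, so it yields a window with

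$$G_0\ge\epsilon^{1-\omega}e^{-Cs}.$$

**Isolating one coefficient.** Fix an index set $I$ with $|I|\le2s$, and fix $(l,k)\in I$. Let $\mathcal J$ consist of the positive integers $k\pm k'$ with $(l,k')\in I$, and put $r=|\mathcal J|\le4s$. For each $j\in\mathcal J$ in turn, set $t_j=\min(\eta/r,1/j)$ and apply the operator

$$G(z)\mapsto\tfrac12\{G(z+t_j)+G(z-t_j)\}-\cos(j\varpi t_j)\,G(z).$$

It multiplies the coefficient of index $j'$ by $\cos(j'\varpi t_j)-\cos(j\varpi t_j)$. The result $\tilde G$ therefore has real coefficients, and $\tilde G_j=0$ for all $j\in\mathcal J$. Since the elements of $\mathcal J$ are distinct positive integers,

$$\frac{\tilde G_0}{G_0}\ge\prod_{j\in\mathcal J}\min(1,j\eta/r)^2\ge\{r!\,(\eta/r)^r\}^2\ge(\eta/e)^{8s}.$$

The shifts total at most $\eta$. Hence $|\tilde G|\le2^{4s}$ everywhere and $|\tilde G|\le2^{4s+1}\epsilon$ on $A$.

Let $h$ be the instrument (2.1) of index $(l,k)$ built from $\tilde G/\tilde G_0$. It lies in the span of $\Psi$. By (A.1), for all $(l',k')\in I$,

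$$E[h\Psi_{(l',k')}]=1\{(l',k')=(l,k)\}.\tag{G.2}$$

Moreover, $|h|\le h_{\max}:=(C/\eta)^{8s}\epsilon^{\omega-1}$ everywhere, and $|h|\le2\epsilon h_{\max}$ on $A$. Varying $I$ and $(l,k)$ gives a family of at most $d^{2s}$ such functions.

**The estimator.** Let $Y^\circ=\hat m+T(Y-\hat m)/\hat\pi$ on $\{Z\in O\}$, and $Y^\circ=0$ elsewhere. On $O$ we have $\hat\pi\ge1/8$, so $|Y^\circ|\le17$. By (1.1), $E[hm]=E[h\Psi']\theta_0$, and therefore

$$|E[hY^\circ]-E[h\Psi']\theta_0|\le h_{\max}(8v_\pi v_m+2\epsilon).$$

By Hoeffding's inequality, with probability at least $3/4$ the vector $\theta=\theta_0$ satisfies

$$\max_h|P_n(hY^\circ)-E[h\Psi']\theta|\le\delta:=Ch_{\max}\,\epsilon\sqrt{s\log d}.$$

Let $\hat\theta$ be any $s$-sparse vector satisfying these inequalities. Taking $I$ to be the union of the two supports, (G.2) gives $\|\hat\theta-\theta_0\|_\infty\le2\delta$. Thus

$$\|\hat\theta-\theta_0\|_2\le2\sqrt{2s}\,\delta\le\epsilon^\omega(C/\eta)^{8s}\sqrt{\log d}.$$

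Finally, $8s\log(C/\eta)=8L_n\eta\log(C/\eta)=o(L_n)$, so the right side is $\epsilon^{\omega+o(1)}$. ∎

## Appendix H. Proof of Theorem 4.1

Let $\Delta=\hat\theta-\theta_0$. Theorem 3.1 and (D.1) give

$$\|\Delta\|_1=O_P\{s^{(1+1/\gamma)/2}\sqrt{(\log d)/n}\}.$$

The quantities $N^*$, $1/\tau^*$ and $V^*$ are all $n^{o(1)}$. Hence Assumption 2.1 holds for the second window, with $v=v_\pi$. We have

$$\tilde\theta-\theta_0=\Gamma_n^*(\theta_0)+(I-P_n[H^*\Psi'])\Delta.$$

By (A.1) and Lemma 2.2, the entries of $I-E[H^*\Psi']$ are at most $4\Lambda^*\le20M/N^*$ in absolute value. By Hoeffding's inequality, the largest entry of $(P_n-E)[H^*\Psi']$ is $O_P(\sqrt{(\log d)/n})$. The second term above is therefore

$$O_P\{(n\log d)^{-1/2}+n^{-1+o(1)}\}=o_P(n^{-1/2})$$

in sup norm, because $d\to\infty$.

The $j$th coordinate of the first term is $P_n\chi_j^*$. By (C.1), $E\chi_j^*=o(n^{-1/2})$ and $|\chi_j^*|\le n^{o(1)}$. Conditioning on $(X,T)$ and using $\hat w^*\le1$ gives

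$$\sigma_j^2:=\mathrm{Var}(\chi_j^*)\ge c_0E[\pi H_j^{*2}]=c_0E[\pi\Psi_j^2]+o(1),$$

where the last step uses $E(H_j^*-\Psi_j)^2\le4\Lambda^*\to0$. Since $E\Psi_j^2=1$ and $\Psi_j^2\le2$, we have $E[\Psi_j^21\{Z>1/4\}]\ge1/2$. So $\sigma_j$ is bounded away from zero, and Lindeberg's theorem gives $\sqrt n(\tilde\theta_j-\theta_{0j})/\sigma_j\to_dN(0,1)$.

Finally, $|\hat\sigma_j-(P_n\chi_j^{*2})^{1/2}|\le2\|\Delta\|_1=o_P(1)$, and $P_n\chi_j^{*2}-\sigma_j^2=o_P(1)$ by Chebyshev's inequality. Hence $\hat\sigma_j/\sigma_j\to_P1$, and both claims follow. ∎
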